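# Calibrated Forecasts Suffice for Generative Thompson Sampling in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling can be run with a pretrained sequence model by generating each arm's missing rewards. Existing guarantees need the model to be close to the true distribution. We show that calibration can replace closeness in $K$-armed bandits with bounded rewards and no user contexts.

Suppose each arm's rewards are exchangeable, and the model's tail probabilities for that arm's mean are calibrated at every threshold and sample size, given the running average. Then the unmodified algorithm has regret $O(\sqrt{KT\log K})$ over $T$ rounds, whatever its excess log loss and however the arms depend on one another. Under such arbitrary dependence, no policy has a better worst-case rate when $T\ge K\ln K$. More generally, the algorithm inherits, up to a factor 8, an explicit regret certificate from every upper confidence rule against which the model is calibrated.

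We also recalibrate an arbitrary model using $N$ past arms that are exchangeable with each new one. The resulting regret is always $\tilde O(\sqrt{KT})$. It is also within a logarithmic factor of the best certificate in a class defined by the model, plus a term $\tilde O(K\sqrt{T/N})$.

## 1 Introduction

A news service must decide which of today's $K$ articles to show to each of $T$ readers. A language model can forecast an article's performance from its text and early feedback. The service needs to know when such forecasts can be trusted to direct exploration.

*Informed Exploration via Generative Modeling* (Anonymous), which we call the source paper, proposes posterior sampling via autoregressive generation (PS-AR). A sequence model $p_\theta$ completes each article's reward sequence, and the article with the best completed average is shown. For independent articles with exchangeable rewards, the source paper bounds cumulative regret by

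$$\sqrt{KT\ln K/2}\;+\;T\sqrt{K\{\ell(p_\theta)-\ell(p^*)\}/2},\tag{1}$$

where $\ell$ is the log loss of a whole sequence and $p^*$ is the true law.

This bound is vacuous once the excess loss reaches $2/K$ nats per article. That is a severe requirement, because $p^*$ uses everything the text reveals. It also cannot be checked from the validation loss, since $\ell(p^*)$ is unknown. Independence is restrictive as well, because articles published together share an audience and often a subject.

The source paper's experiments examine a different property: whether generated means give honest credible intervals. We show that properties of this kind control regret.

1. **Conceptual.** Calibration of one article at a time bounds the cost of neglecting a good article by the cost of overrating a bad one (Section 3.1). It is a condition on passively collected data, yet it controls adaptive play under any dependence between articles.
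2. **Theory.** With exchangeable rewards and calibration given the running average, the penalty in (1) and the independence assumption can both be dropped. The remaining rate is minimax optimal under arbitrary dependence (Theorem 1). An oracle inequality (Theorem 2) gives faster rates when the text is informative. Coverage and width of credible intervals also suffice (Theorem 3).
3. **Algorithm.** A one-time recalibration makes an arbitrary model safe to explore with, for any number of past articles exchangeable with each new one (Theorem 4). Its dependence on that number is optimal up to logarithms over the range in Proposition 1.

## 2 Problem Formulation

**Online Decision-Making Problem.** There are $K\ge2$ articles. Article $a$ has a *record* $\omega_a=(Z_a,\mu_a,R_{a,1},\dots,R_{a,T})$, consisting of text, a quality $\mu_a\in[0,1]$, and rewards in $[0,1]$. Its $n$th display reveals $R_{a,n}$. In round $t$ we display $A_t$. With $\mu^*=\max_a\mu_a$, regret is

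$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T(\mu^*-\mu_{A_t}).$$

**Data Generating Process.** The joint law of $(\omega_1,\dots,\omega_K)$ is arbitrary. For explicit rates we make one assumption on each marginal.

**Assumption 1 (Exchangeable rewards).** *For each article, either the rewards are exchangeable and $\mu_a$ is their average, or they are i.i.d. given a latent variable and $\mu_a$ is their conditional mean.*

This includes the source paper's model. With independent exchangeable rows, reading the next unread reward has the same law as reading the reward indexed by the current round.

Let $\bar R_{a,n}$ be the average of the first $n$ rewards, with $\bar R_{a,0}=0$. Running averages form a reverse martingale. Doob's inequality and the moment generating function bounds of Hoeffding (1963), which also cover sampling without replacement, give for either sign

$$\mathbb P\Big(\max_{k\le n\le T}\pm(\bar R_{a,n}-\mu_a)\ge z\Big)\le e^{-2kz^2}\qquad(k\ge1,\ z\ge0).\tag{2}$$

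**Forecasts and PS-AR.** Given the text and the first $n$ rewards, the model defines a distribution $\nu_{a,n}$ on $[0,1]$. For a sequence model, this is the law of the completed average. We assume no consistency between forecasts at different $n$. In each round, PS-AR draws independently from every article's current forecast and displays an article with the largest draw, breaking ties by any rule.

**Notation.** Put
$$u_{a,n}(x)=\nu_{a,n}([x,1]),\qquad y_a(x)=\mathbf 1\{\mu_a\ge x\}.$$
Let $\Lambda=\ln(2KT)$ and $w_n=\min\{1,\sqrt{\Lambda/n}\}$, with $w_0=1$. Let $I^\pm_{a,n}$ be $\bar R_{a,n}\pm w_n$ clipped to $[0,1]$, and call $I_{a,n}=(I^-_{a,n},I^+_{a,n}]$ the *window*. Unless indicated, sums run over $1\le a\le K$ and $0\le n<T$, and integrals run over $x\in(0,1]$. The letters $c,C$ denote positive universal constants.

## 3 Exploration with Calibrated Generation

### 3.1 Key Insights: Connecting Calibration and Exploration

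**Definition 1.** *Let $S_{a,n}$ be a statistic of an article's text and first $n$ rewards. The model is* calibrated given $S$ *if, for all $a,n,x$,*
$$\mathbb P\big(\mu_a\ge x\mid u_{a,n}(x),S_{a,n}\big)=u_{a,n}(x).$$
*Write $p$ and $u$ for the two sides. For $\lambda\ge1$, the model is* $\lambda$-calibrated given $S$ *if $p(1-u)\le\lambda u(1-p)$ and $u(1-p)\le\lambda p(1-u)$ almost surely. Exact calibration is the case $\lambda=1$.*

**(1) A calibrated model may discard information.** Suppose $\nu_{a,n}$ is the conditional law of $\mu_a$ given some summary that determines $S_{a,n}$. Then the model is calibrated given $S$, however lossy the summary is. For example, let rewards be Bernoulli with a uniform parameter that the text reveals. Laplace's rule ignores the text and is calibrated given $\bar R$. Its excess loss grows like $\frac12\ln T$, so (1) says nothing about it.

**(2) Calibration pays for under-exploration.** Suppose the best article has quality at least $x$, but the model gives this event probability $u$. We expect at most $(1-u)/u$ rounds in which all draws fall below $x$ before that article is next displayed. This is the odds argument of Agrawal and Goyal (2017). The wait is long when $u$ is small. Calibration says that only a fraction $u$ of the articles with this forecast are that good, and the two factors cancel.

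Precisely, for any nonnegative function $g$ of $S_{a,n}$, conditioning on $(u,S_{a,n})$ gives

$$\mathbb E\Big[g\,y\,\frac{1-u}{u}\Big]\le\lambda\,\mathbb E[g(1-y)],\qquad \mathbb E[g(1-y)u]\le\lambda\,\mathbb E[g\,y].\tag{3}$$

Here $0\cdot\infty=0$, and $y=0$ almost surely on $\{u=0\}$. Neither right-hand side involves the model or the other articles.

### 3.2 Our Algorithm: Recalibrated PS-AR

A calibrated model can be used unchanged. For any other model we use $N\ge0$ held-out records, including their qualities.

The model enters through a *score* $s_{a,n}(x)$, computed from the text and the first $n$ rewards. It must be a nonincreasing, left-continuous function of $x\in(0,1]$ with finitely many values. For a finite reward alphabet, the natural choice is $u_{a,n}(x)$. Another choice is $\lfloor T(q_{a,n}-x)\rfloor$, where $q_{a,n}$ is a quantile of the generated mean.

**Phase 1: Fitting a Monotone Correction.** Fix $n$. Let $W[\alpha,\gamma]$ be the total length, over past articles $i$, of the sets $\{x\in I_{i,n}:\alpha\le s_{i,n}(x)\le\gamma\}$. Define $Y[\alpha,\gamma]$ in the same way with the added restriction $x\le\mu_i$. Set

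$$f_n(v)=\max_{\alpha\le v}\,\min_{\gamma\ge v}\frac{Y[\alpha,\gamma]+2w_n}{W[\alpha,\gamma]+2w_n}.\tag{4}$$

This function is positive and nondecreasing. It is an isotonic regression with one optimistic pseudo-article, adapted from the upper Venn–Abers predictor (Vovk and Petej, 2014).

**Phase 2: Online Decision-Making.** Run PS-AR with the forecast whose tail probability at $x$ is $1$ for $x\le I^-_{a,n}$, is $f_n(s_{a,n}(x))$ for $x\in I_{a,n}$, and is $0$ for $x>I^+_{a,n}$.

## 4 Regret Bounds

All proofs are in the appendix. Theorems 1–3 concern unmodified PS-AR.

**Theorem 1 (Minimax rate).**

*(a) Under Assumption 1, if the model is $\lambda$-calibrated given $\bar R$, then for every dependence between the articles,*
$$\mathrm{Reg}\le C\lambda\sqrt{KT\ln K}.$$
*The same bound holds for the expectation of $T\mu^*$ minus the total reward received, which is the regret bounded in (1).*

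*(b) If $T\ge K\ln K$, there is a joint law satisfying Assumption 1 under which every policy, even one that knows the law, has $\mathrm{Reg}\ge c\sqrt{KT\ln K}$.*

A special case of (a) is that Thompson sampling with a product prior keeps its Bayesian guarantee under every coupling of the per-article laws. Part (b) uses dependence between reward noises. If rewards are independent given the qualities, MOSS achieves $O(\sqrt{KT})$ (Audibert and Bubeck, 2009).

Part (a) follows from a general inequality. A *confidence rule* consists of statistics $B_{a,n}$, a tolerance $\varepsilon\ge0$, and a screening level $L\in[0,1]$. Put
$$\varphi(b)=b-(L-b)_+-\varepsilon,\qquad \kappa=\varepsilon+(L-\mu^*)_+,\qquad M=\max_{a,n}(\mu_a-B_{a,n})_+.$$
The rule's *certificate* is

$$\mathcal C=T\,\mathbb E[\kappa+M]+\sum_{a,n}\mathbb E\Big[(\varphi(B_{a,n})-\mu_a)_++\frac{T}{n\vee1}(\mu_a-B_{a,n})_+\Big].\tag{5}$$

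For $\varepsilon=L=0$ and $B\ge0$, the sum is a quantile regression loss. The tolerance forgives small overestimates. The screening level forgives overestimates of articles that are clearly uncompetitive.

**Theorem 2 (Oracle inequality).** *Let the joint law be arbitrary, and let the model be $\lambda$-calibrated given $S$. For every confidence rule in which $B_{a,n}$ is a function of $S_{a,n}$,*
$$\mathrm{Reg}\le8\lambda\,\mathcal C.$$

PS-AR is not told the rule, so the best certificate applies. Theorem 2 does not need Assumption 1.

**The Benefit of Informative Text.** If a feature of the text narrows the field, regret depends on the number of remaining contenders.

**Corollary 1.** *Under Assumption 1, let $q(Z)\in[0,1]$ satisfy $\mathbb P(|\mu_a-q(Z_a)|>\sigma)\le\delta$ for all $a$. Suppose the model is $\lambda$-calibrated given $(q(Z),\bar R)$. For $L\in[0,1]$, put $K_L=\sum_a\mathbb P(q(Z_a)+3\sigma>L)$. Then*
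$$\mathrm{Reg}\le C\lambda\Big[\min\big\{T\sigma,\sqrt{K_LT\Lambda}\big\}+T\,\mathbb E(L-\mu^*)_++\Lambda(1+KT\delta)\Big].$$

**Independent Articles.** Calibration also preserves the $\log^2T$ growth that Lai (1987) showed to be Bayes-optimal for smooth priors in exponential families.

**Corollary 2.** *In the setting of Theorem 1(a), suppose the records are independent and each $\mu_a$ has a density bounded by $\rho$. Then $\mathrm{Reg}\le C\lambda\rho K^3\Lambda^2$.*

**Coverage and Width.** The source paper measures unconditional coverage and interval width. These also control regret, provided they extend far enough into the tails.

**Theorem 3.** *Let the joint law be arbitrary and put $\delta=(KT)^{-2}$. Suppose that for all $a,n$ and $\alpha\in[\delta,1]$,*
$$\mathbb P\big(\nu_{a,n}([\mu_a,1])\le\alpha\big)\le\alpha,\qquad \mathbb P\big(\nu_{a,n}([0,\mu_a])\le\alpha\big)\le\alpha.$$
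*Suppose also that, for constants $d_n$, some closed interval of length at most $d_n$ always leaves $\nu_{a,n}$-mass at most $\delta$ on each side. Then for every $\varepsilon\ge0$,*
$$\mathrm{Reg}\le C\Big(1+T\varepsilon+K\Lambda\sum_n(d_n-\varepsilon)_+\Big).$$

Widths $d_n=O(\sqrt{\Lambda/(n\vee1)})$ give regret $O(\Lambda\sqrt{KT})$.

**How Much Historical Data Is Needed.** Call a confidence rule *expressible* if there are constants $\tau_n,\tau'_n$ such that, for every article and every $x\in(0,1]$,
$$x\le B_{a,n}\iff s_{a,n}(x)\ge\tau_n,\qquad x\le\varphi(B_{a,n})\iff s_{a,n}(x)\ge\tau'_n.$$
For the score $u$, this includes the model's own quantiles at any schedule of levels, with $\varepsilon=L=0$. For the score $\lfloor T(q-x)\rfloor$, it includes $B_{a,n}=q_{a,n}+b_n$ with $L=0$, whenever $b_n$ and $\varepsilon$ are multiples of $1/T$.

**Theorem 4 (Arbitrary models).** *Under Assumption 1, fix any score. Suppose that for each new article, its record and the $N$ past records are exchangeable. Then recalibrated PS-AR satisfies $\mathrm{Reg}\le C\sqrt{KT\Lambda}$. For every expressible rule, it also satisfies*
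$$\mathrm{Reg}\le1+C\ln(N+2)\Big(\mathcal C+K\sqrt{\frac{\Lambda T}{N+1}}\Big).$$
*The expectation includes the past records, and the new articles may be arbitrarily dependent.*

**Proposition 1.** *Let $\alpha\ge1$ and $K\le N\le cT/(\alpha\Lambda)$. There is a score with the following property. Suppose an algorithm using $N$ past records satisfies $\mathrm{Reg}\le\alpha\mathcal C+\xi$ for every expressible rule and every i.i.d. article law obeying Assumption 1. Then $\xi\ge cK\sqrt{T/(\alpha\Lambda N)}$.*

## 5 Related Work

**Thompson Sampling by Generation.** Wen et al. (2021), the source paper, Zhang et al. (2025), and Cai et al. (2026) bound regret through a divergence from the true law. Cai et al. also give a screening bound, and an example in which a divergence of order $\log T$ causes linear regret. Tan et al. (2026) pay for predictive approximation error, and Valdettaro et al. (2026) assume an exact predictor. Our bounds contain no divergence from the true sequence law.

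**Exact and Misspecified Priors.** Russo and Van Roy (2014) showed that Thompson sampling with the correct posterior inherits the analysis of any upper confidence rule, and Bubeck and Liu (2013) sharpened the resulting rate. Theorem 2 is a counterpart in which per-article calibration replaces the correct joint posterior. Sellke and Valiant (2026) prove 2-competitiveness for mistakes under a correct independent prior. Liu and Li (2016) and Simchowitz et al. (2021) quantify sensitivity to the prior.

Our count of low draws is due to Agrawal and Goyal (2017), and Kveton et al. (2019) extended it to general samplers. We add the cancellation (3) and a self-bounding count of high draws that needs no martingale property of the forecasts.

**Calibration and Decisions.** Definition 1 combines threshold calibration (Henzi et al., 2021; Sahoo et al., 2021) with conditioning on a statistic, as in multicalibration (Hébert-Johnson et al., 2018). Gopalan et al. (2022) showed that one multicalibrated predictor competes with a whole class in one-shot decisions. Malik et al. (2019) found empirically that recalibration helps exploration. We know of no earlier regret bound for Thompson sampling from offline calibration alone.

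## 6 Discussion

A model used for exploration may overlook much of what the text reveals, as long as its tail probabilities reflect that ignorance. Calibration given the running average secures the worst-case rate. Calibration given more informative statistics yields the better certificates that those statistics support.

**Limitations.** We do not treat user contexts. The benchmark in Theorem 2 is a certificate, which can exceed the Bayes-optimal regret. We require calibration of generated means, including in the far tails, and we do not claim that next-token training provides it. Theorem 4 removes that requirement, but only competes with expressible rules. We report no experiments.

## A The Basic Inequality and Proof of Theorem 2

The following lemma conditions on all records, which is why their dependence plays no role.

**Lemma 1.** *Fix the records and forecasts, any real numbers $B_{a,n}$, and any $\varepsilon\ge0$ and $L\in[0,1]$. Let $\mathrm{Reg}_\omega$ be the regret and $m$ the number of rounds with $\mu_{A_t}<\mu^*$, both averaged over the algorithm's draws. Define*
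$$\Phi=\sum_{a,n}(\varphi(B_{a,n})-\mu_a)_+,$$
$$O=\sum_{a,n}\int\mathbf 1\{x\le\varphi(B_{a,n})\}\,y_a(x)\,\frac{1-u_{a,n}(x)}{u_{a,n}(x)}\,dx,$$
$$V=\sum_{a,n}\frac T{n\vee1}\int\mathbf 1\{x>B_{a,n}\}\,(1-y_a(x))\,u_{a,n}(x)\,dx.$$
*Then*
$$\mathrm{Reg}_\omega\le2\Phi+m(6\kappa+8M)+4O+4V.$$

*Proof.* Let $\theta_t$ be the largest draw in round $t$. Let $n_a(t)$ count displays of $a$ before round $t$, and let $n_a$ be its final count. Fix a best article $a^*$.

**Step 1: Decomposition.** Since $(L-b)_+\le(L-\mu^*)_++(\mu^*-b)_+$, every real $b$ satisfies
$$\mu^*-\varphi(b)\le2(\mu^*-b)_++\kappa.\tag{6}$$
Suppose round $t$ displays a suboptimal article $a$ at count $n$. Apply (6) to $b_t=\max\{B_{a,n},\mu_a\}$. As $\varphi(\mu_a)\le\mu_a$,
$$\mu^*-\mu_a\le(\varphi(B_{a,n})-\mu_a)_++\kappa+2(\mu^*-b_t)_+.\tag{7}$$
Splitting the interval $(b_t,\mu^*)$ at $\theta_t$ gives
$$(\mu^*-b_t)_+\le(\mu^*-\theta_t)_++\int\mathbf 1\{b_t<x<\mu^*,\ \theta_t\ge x\}\,dx.\tag{8}$$

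**Step 2: Low draws.** Fix $x$ with $u_{a^*,n}(x)>0$ for all $n$. Condition on the past. Let $u$ be the current tail probability of $a^*$ at $x$, and let $G$ be the probability that all other draws are below $x$. Then $\theta_t<x$ has probability $(1-u)G$, while $a^*$ is displayed with probability at least $uG$. The article is displayed at most once at each count, so
$$\mathbb E\,\#\{t:\theta_t<x\}\le\sum_n\frac{1-u_{a^*,n}(x)}{u_{a^*,n}(x)}.\tag{9}$$
If some $u_{a^*,n}(x)$ vanishes, (9) is trivial.

Put $\beta=\min_n\varphi(B_{a^*,n})$. By (6), $(\mu^*-\beta)_+\le2M+\kappa$. Hence
$$(\mu^*-\theta_t)_+\le2M+\kappa+\int\mathbf 1\{\theta_t<x\le\min(\beta,\mu^*)\}\,dx.$$
By (9), the first term of (8), summed over suboptimal rounds, has expectation at most $m(2M+\kappa)+O$.

**Step 3: High draws.** Let $D_{a,n}$ be the expected number of rounds with $n_a(t)=n$. Let $\pi_{a,n}(x)$ be the probability that $a$ is displayed at count $n$ with a draw of at least $x$. A union bound over rounds gives $\pi_{a,n}(x)\le\min\{1,D_{a,n}u_{a,n}(x)\}$. Therefore
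$$\pi_{a,n}(x)\le\frac{nD_{a,n}}{4T}+\frac{T\,u_{a,n}(x)}{n\vee1}.\tag{10}$$
For $n=0$ this uses $D_{a,0}\le T$. For $n\ge1$ it uses $\min\{1,z\}\le\sqrt z$ and the arithmetic–geometric mean inequality.

Also, $\sum_n nD_{a,n}=\mathbb E\sum_t n_a(t)\le T\,\mathbb En_a$. Integrate (10) over $\max\{B_{a,n},\mu_a\}<x<\mu^*$ and sum over $a,n$. The integrals in (8) then have total expectation at most
$$\tfrac14\sum_a(\mu^*-\mu_a)\,\mathbb En_a+V=\tfrac14\mathrm{Reg}_\omega+V.$$

**Step 4: Combining.** Each pair $(a,n)$ is displayed at most once. Summing (7) over suboptimal rounds yields
$$\mathrm{Reg}_\omega\le\Phi+m\kappa+2\big[m(2M+\kappa)+O+\tfrac14\mathrm{Reg}_\omega+V\big].$$
Rearranging proves the lemma. ∎

**Proof of Theorem 2.** Apply the first inequality in (3) with $g=\mathbf 1\{x\le\varphi(B_{a,n})\}$, and the second with $g=\mathbf 1\{x>B_{a,n}\}$. Integrating in $x$ gives
$$\mathbb EO\le\lambda\,\mathbb E\Phi,\qquad \mathbb EV\le\lambda\sum_{a,n}\frac T{n\vee1}\,\mathbb E(\mu_a-B_{a,n})_+.\tag{11}$$
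Take expectations in Lemma 1 and use $m\le T$. ∎

## B Proof of Theorem 1

**Upper bound.** We may assume $K\le T$, since regret is at most $T$. Put $h=T/K$ and
$$v_n=\sqrt{\frac{2\ln(T/(n\wedge h))}{n\wedge h}}\quad(n\ge1),\qquad \bar v=\sqrt{\frac{2\ln K}h}.$$
The sequence $v_n$ is nonincreasing and equals $\bar v$ for $n\ge h$. Take $B_{a,0}=1$, $B_{a,n}=\bar R_{a,n}+v_n$, $\varepsilon=2\bar v$, and $L=0$. Then $T\kappa\le C\sqrt{KT\ln K}$.

Integrating (2) gives, for $z\ge0$,
$$\mathbb E\Big(\max_{n\ge k}\pm(\bar R_{a,n}-\mu_a)-z\Big)_+\le k^{-1/2}e^{-2kz^2}.\tag{12}$$

Group the counts into blocks $k\le n<2k$, where $k=1,2,4,\dots$. By (12), both $\mathbb E\max_n(\mu_a-B_{a,n})_+$ and $\sum_{n\ge1}n^{-1}\mathbb E(\mu_a-B_{a,n})_+$ are at most
$$\sum_k k^{-1/2}e^{-2kv_{2k}^2}=\sum_{2k\le h}k^{-1/2}\Big(\frac{2k}T\Big)^2+\sum_{2k>h}k^{-1/2}K^{-4k/h}\le\frac{C}{K^2\sqrt h}.$$
So $T\,\mathbb EM$ and the last term of (5) together contribute at most $C\sqrt{T/K}$.

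For the remaining term, (12) gives
$$\sum_n\mathbb E(B_{a,n}-\varepsilon-\mu_a)_+\le1+\sum_{1\le n\le h}(v_n+n^{-1/2})+\sum_{n>h}n^{-1/2}e^{-2n\bar v^2}\le C\sqrt{h\ln K}.$$
The last step writes $\ln(T/n)=\ln K+\ln(h/n)$ and compares the sums with integrals. Thus $\mathcal C\le C\sqrt{KT\ln K}$, and Theorem 2 applies.

Using received rewards in place of qualities adds
$$\sum_{a:\,n_a\ge1}n_a(\mu_a-\bar R_{a,n_a})\le\sum_{a:\,n_a\ge1}n_a(v_{n_a}+M)\le K\sum_{1\le n\le h}v_n+T\bar v+TM.$$
The same estimates bound its expectation.

**Lower bound.** Each article will have no text, a uniform quality, and conditionally i.i.d. Bernoulli rewards. Put $k=\lceil3T/(2K)\rceil$. Then $\max\{2,\ln K\}\le k\le T$ and $k\le CT/K$.

Draw one reward prefix of length $k$ from its marginal law and give it to every article. Let $\Pi$ be the posterior of the quality given this prefix. Let $q_0$ be its median and $q_1$ its $(1-\frac1{2K})$-quantile.

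With probability $1/2$, call the day *planted*. On a planted day, choose an article $J$ uniformly and draw $\mu_J$ from $\Pi$ conditioned on $[q_1,1]$. Draw the other qualities independently from $\Pi$ conditioned on $[0,q_0]$. For each article this uses the measure
$$\Pi|_{[q_1,1]}+(1-1/K)\,\Pi|_{[0,q_0]}\le\Pi.$$
On other days, draw all qualities independently from the normalized remainder. Draw all later rewards independently given the qualities. Each record now has the required marginal law.

Couple a planted run with a run in which $\mu_J$ is also drawn from the lower half. In the second run, $J$ is independent of the trajectory, so $\mathbb En_J=T/K$. By Markov's inequality, $n_J<3T/(2K)$ with probability at least $1/3$. On this event only the common prefix of $J$ is read, so the two runs coincide. At least $T/4$ rounds then display other articles. Hence
$$\mathrm{Reg}\ge\frac T{24}\,\mathbb E(q_1-q_0).$$

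The prefix average $r$ is uniform on $\{0,1/k,\dots,1\}$, so it lies in $[1/4,3/4]$ with probability at least $c$. Assume it does. The density of $\Pi$ is proportional to $e^{-k\,\mathrm{kl}(r,x)}$, where $\mathrm{kl}$ is the Bernoulli relative entropy. We have $\mathrm{kl}(r,x)\ge2(x-r)^2$ everywhere, and $\mathrm{kl}(r,x)\le10(x-r)^2$ when $|x-r|\le1/8$.

The normalizing constant therefore has order $k^{-1/2}$. It follows that $q_0\le r+C/\sqrt k$ and that the density is at most $C\sqrt k$. Since $\Pi([q_0,q_1])\ge1/4$, we get $q_1-q_0\ge c/\sqrt k$.

Now take $z=\frac1{16}\sqrt{\ln K/k}\le\frac1{16}$. Then
$$\Pi([r+z,r+2z])\ge c\sqrt{\ln K}\,K^{-40/256},$$
which exceeds $1/(2K)$ for all sufficiently large $K$. For those $K$, we have $q_1\ge r+z$. Combining the estimates gives $q_1-q_0\ge c\sqrt{\ln K/k}$ for every $K\ge2$, which proves the claim. ∎

## C Proofs of the Corollaries and Theorem 3

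We use two facts about the windows. Let $\mathcal G$ be the event that $I^-_{a,n}\le\mu_a\le I^+_{a,n}$ for all $a,n$. Under Assumption 1, each of these $2KT$ inequalities fails with probability at most $(2KT)^{-2}$, by (2). A union bound and an integral comparison give
$$\mathbb P(\mathcal G^c)\le\frac1{2KT},\qquad \sum_{n:\,2w_n>\varepsilon}2w_n\le\frac{C\Lambda}\varepsilon\quad(\varepsilon>0).\tag{13}$$

**Proof of Corollary 1.** Take $B_{a,n}=\min\{q(Z_a)+\sigma,I^+_{a,n}\}$. Call an article *exceptional* if $|\mu_a-q(Z_a)|>\sigma$ or one of its window inequalities fails. An exceptional article contributes at most $CT\Lambda$ to the terms of (5) that involve $B$. The expected total from these articles is at most $C\Lambda(1+KT\delta)$.

Every other article has $B_{a,n}\ge\mu_a$ and
$$\varphi(B_{a,n})-\mu_a\le2B_{a,n}-L-\mu_a\le q(Z_a)+3\sigma-L.$$
It therefore contributes nothing unless $q(Z_a)+3\sigma>L$. In that case it contributes at most $\sum_n(\min\{2\sigma,2w_n\}-\varepsilon)_+$. This sum vanishes for $\varepsilon=2\sigma$, and is at most $C\Lambda/\varepsilon$ for every $\varepsilon>0$. Optimize $\varepsilon$ and apply Theorem 2. ∎

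**Proof of Corollary 2.** Apply Lemma 1 with $B=I^+$, $L=0$, and the record-dependent tolerance $\varepsilon=\frac1{12}\min_{a\ne b}|\mu_a-\mu_b|$. Then $6m\kappa\le\mathrm{Reg}_\omega/2$, so
$$\mathrm{Reg}_\omega\le4\Phi+16TM+8O+8V.$$
By (2) and the second inequality in (11), $T\,\mathbb EM+\mathbb EV\le C\lambda$.

Every pair of articles contains one other than $a$. Independence and a union bound therefore give $\mathbb P(\varepsilon\le z\mid\omega_a)\le12\rho K^2z$ for $z\ge0$. After conditioning on $\omega_a$, we may replace $\mathbf 1\{x\le B_{a,n}-\varepsilon\}$ by its upper bound $g=12\rho K^2(B_{a,n}-x)_+$. This is a function of $\bar R_{a,n}$. By (3), both $\mathbb E\Phi$ and $\mathbb EO/\lambda$ are at most
$$\sum_{a,n}\int\mathbb E[g\,(1-y_a(x))]\,dx=6\rho K^2\sum_{a,n}\mathbb E(B_{a,n}-\mu_a)_+^2\le C\rho K^3\Lambda^2.$$
The last step uses $\mathbb E(B_{a,n}-\mu_a)_+^2\le C\Lambda/(n\vee1)$, which follows from (2). Since $\rho\ge1$, the result follows. ∎

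**Proof of Theorem 3.** Let $[J^-_{a,n},J^+_{a,n}]\subseteq[0,1]$ be the assumed intervals, and put $U_{a,n}=u_{a,n}(\mu_a)$. Let $\mathcal E$ be the event that $U_{a,n}>\delta$ and $\nu_{a,n}([0,\mu_a])>\delta$ for all $a,n$. Its complement has probability at most $2KT\delta$, and so contributes at most 1 to regret.

On $\mathcal E$, every interval contains its quality. Apply Lemma 1 with $B=J^+$ and $L=0$. Then
$$M=0,\qquad V\le KT^2\delta\le1,\qquad \Phi\le K\sum_n(d_n-\varepsilon)_+.$$
In $O$, the odds $(1-u)/u$ are at most $2\delta$ for $x\le J^-_{a,n}$, and at most $1/U_{a,n}$ for $x\le\mu_a$. Thus
$$O\le1+\sum_{a,n}\frac{(d_n-\varepsilon)_+}{U_{a,n}}.$$
Finally, coverage gives
$$\mathbb E\frac{\mathbf 1\{U_{a,n}>\delta\}}{U_{a,n}}\le1+\int_1^{1/\delta}\frac{dz}z\le1+2\Lambda.$$
Taking expectations completes the proof. ∎

## D Proofs for Recalibration

**Lemma 2.** *Under the exchangeability hypothesis of Theorem 4, fix a new article, a count $n$, and $\tau\in[-\infty,\infty]$. Suppress their indices. Then*
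$$\mathbb E\int_I\mathbf 1\{s\ge\tau\}\,y\,\frac{1-f(s)}{f(s)}\,dx\le\mathbb E\int_I\mathbf 1\{s\ge\tau\}(1-y)\,dx,\tag{14}$$
$$\mathbb E\int_I\mathbf 1\{s<\tau\}f(s)\,dx\le\big(1+\ln(N+1)\big)\Big(\mathbb E\int_I\mathbf 1\{s<\tau\}\,y\,dx+\frac{2w_n}{N+1}\Big).\tag{15}$$

*Proof.* Pool the $N+1$ articles, and let $W^\circ,Y^\circ$ be the pooled versions of $W,Y$. Let $f^{(i)}$ be (4) computed without article $i$. By exchangeability, it suffices to prove each inequality summed over all $N+1$ articles, using $f^{(i)}$ for article $i$.

Only finitely many scores have positive pooled length. On these scores, let $f^\circ$ be the length-weighted nondecreasing least squares fit to the labels $y$. We use two standard facts (Barlow et al., 1972):

- $f^\circ(v)=\max_{\alpha\le v}\min_{\gamma\ge v}Y^\circ[\alpha,\gamma]/W^\circ[\alpha,\gamma]$.
- Every upper segment of a level set $\{f^\circ=p\}$ has average label at most $p$.

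One article contributes length at most $2w_n$. Replacing its contribution by length $2w_n$ with all labels 1 cannot decrease any of these ratios. Hence $f^{(i)}\ge f^\circ$.

For (14), consider the part of a level set $\{f^\circ=p\}$ with scores at least $\tau$. Let it have length $W'$, of which $Y'\le pW'$ is labeled 1. If $p=0$, it contributes nothing to the left side. Otherwise it contributes at most
$$Y'\,\frac{1-p}p\le W'(1-p)\le W'-Y'.$$
Summing over level sets proves (14).

For (15), let $A$ be $2w_n$ plus the pooled length that is labeled 1 and has score below $\tau$. Let $\gamma$ be the largest score below $\tau$ with positive pooled length; if none exists, there is nothing to prove. Choosing this $\gamma$ in (4) shows that every such score $v$ satisfies
$$f^{(i)}(v)\le\min\{1,\,A/W^\circ[v,\gamma]\}.$$
Order these scores downward from $\gamma$. Their total length is at most $2w_n(N+1)$, so the pooled left side of (15) is at most
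$$\int_0^{2w_n(N+1)}\min\{1,A/z\}\,dz\le A\big(1+\ln(N+1)\big).$$
The last step uses $A\ge2w_n$. This proves (15). ∎

**Proof of Theorem 4.** By (13), the complement of $\mathcal G$ contributes at most 1. On $\mathcal G$, apply Lemma 1 to the recalibrated forecasts, conditioning also on the past records. The integrands of $O$ and $V$ then vanish outside the windows. Below a window, the label and the tail probability both equal 1. Above it, both equal 0.

For the first bound, take $B=I^+$ and $L=0$, so that $M=V=0$. The $(a,n)$ terms of $\Phi$ and $O$ vanish if $2w_n\le\varepsilon$. Otherwise each has expectation at most $2w_n$ on $\mathcal G$; for $O$, this is (14) with $\tau=-\infty$. By (13),
$$\mathrm{Reg}\le1+6T\varepsilon+CK\Lambda/\varepsilon.$$
Choose $\varepsilon=\sqrt{K\Lambda/T}$.

For the second bound, start from an expressible rule. Put $k=\lfloor T/(N+1)\rfloor$, and replace $B_{a,n}$ by $I^+_{a,n}$ for $n<k$. As above, these counts contribute nothing to $M$ or $V$, and at most $CK\sum_{n<k}w_n$ to the expectations of $\Phi$ and $O$.

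For $n\ge k$, apply (14) at $\tau'_n$ and (15) at $\tau_n$. The integrals on their right sides are at most $(\varphi(B_{a,n})-\mu_a)_+$ and $(\mu_a-B_{a,n})_+$, respectively. Therefore
$$\mathrm{Reg}\le1+C\ln(N+2)\Big(\mathcal C+K\sum_{n<k}w_n+\frac{KT}{N+1}\sum_{n\ge k}\frac{w_n}{n\vee1}\Big).$$
The two sums are at most $C\sqrt{\Lambda k}$ and $C\sqrt{\Lambda/(k+1)}$. Since $k\le T/(N+1)<k+1$, the result follows. ∎

**Proof of Proposition 1.** Put $\Delta=C_1\sqrt{\alpha\Lambda N/T}$ for a large constant $C_1$. With $c$ small enough, we have $\Delta\le1/4$ and $T\Delta^2\ge1$. Each article's text is "safe" or "risky" with equal probability, and rewards are Bernoulli with mean equal to the quality. We use two laws.

- Under law 0, safe articles have quality $\frac12$ and risky articles have quality $\frac12-\Delta$.
- Under law 1, each article also receives an independent hidden flag with probability $1/(4N)$. A flagged risky article has quality $\frac12+\Delta$.

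Let $B^0$ be the quality under law 0, which is a function of the text. Let $B^1_n=\frac12+\Delta$ if the article is risky and either $n<\Lambda/\Delta^2$ or $\bar R_n\ge\frac12$. Otherwise let $B^1_n=B^0$. Take $\varepsilon=L=0$. Both rules are expressible by the score $\mathbf 1\{x\le B^0\}+\mathbf 1\{x\le B^1_n\}$.

Under law 0, $B^0$ has certificate zero. Under law 1, (2) gives $\mathbb P(B^1_n\ne\mu)\le(2KT)^{-2}$ for $n\ge\Lambda/\Delta^2$. So $B^1$ has certificate at most $C_2K\Lambda/\Delta$ for a universal constant $C_2$.

Suppose $\xi\le c_1K/\Delta$ for a small constant $c_1$. Let $F_a$ be the event that $a$ is risky and some other new article is safe, so that $\mathbb P(F_a)\ge1/4$. Regret under law 0 is $\Delta\sum_a\mathbb E_0[n_a\mathbf 1_{F_a}]\le\xi$. Hence at least $K/2$ articles satisfy
$$\mathbb E_0[n_a\mid F_a]\le8c_1/\Delta^2.$$

For such an article, let $G_a$ be the event under law 1 that $F_a$ holds and $a$ is the only flagged article among all $N+K$. These events are disjoint, and each has probability at least $1/(32N)$.

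Law 1 given $G_a$ differs from law 0 given $F_a$ only in article $a$'s quality and rewards. By the chain rule, the relative entropy from the law-0 transcript to the law-1 transcript is at most $C\Delta^2\,\mathbb E_0[n_a\mid F_a]\le Cc_1$. For small $c_1$, Markov's and Pinsker's inequalities give $\mathbb P_1(n_a\le T/2\mid G_a)\ge1/2$. Regret under law 1 is therefore at least
$$\frac K2\cdot\frac1{32N}\cdot\frac{T\Delta}4=\frac{C_1^2\,\alpha K\Lambda}{256\,\Delta}.$$
For large $C_1$, this exceeds the promised bound $\alpha C_2K\Lambda/\Delta+\xi$. Hence $\xi>c_1K/\Delta$, which is the claim. ∎
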